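# The exact price of bounded memory in continual learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Parameter isolation prevents forgetting when the task losses are quadratic and the learner retains the curvature of every past task. We ask what any continual learner can guarantee without these conditions. For $n=\alpha d$ random associations with Gaussian inputs in dimension $d$, we determine the best multi-task loss over **all** algorithms with bounded memory. Our main theorem covers nonlinear networks and arbitrary bounded Lipschitz losses, and uses no local approximation. With $o(nd)$ bits, the optimum is the value of an explicit control problem, and a Hebbian rule that stores only weights approaches it. Replay, regularisation and parameter isolation therefore gain nothing over this rule until their memory is comparable to the whole dataset. The capacity of the perceptron falls from $2$ to $0$, and the optimal least-squares loss over many tasks is $(\sqrt{1+\alpha^2}-1)/\alpha$. We also find the exact trade-off at $Rnd$ bits for overparameterised linear models that move as little as possible. There, Orthogonal Gradient Descent with progressively coarsened gradients is optimal.

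## 1 Introduction and motivation

A network trained on one task after another tends to lose what it learned first. The remedies for this *catastrophic forgetting* all carry something forward: examples, a penalty matrix, or directions that must not be disturbed. The basic question is how much forgetting a given amount of storage can prevent.

Lanzillotta et al. (2023) showed that parameter isolation methods share one mechanism. Under a quadratic approximation, an update $\Delta_t$ causes no forgetting if it satisfies the *null-forgetting constraint*
$$\Delta_t^\top\Big(\sum_{o<t}H_o\Big)\Delta_t=0, \tag{1}$$
where $H_o$ is the Hessian of task $o$. Their aim was to obtain guarantees and to understand the inherent limits of continual learning algorithms. Three obstacles remain:

- The argument behind (1) is local.
- Enforcing (1) takes storage that grows with the data.
- An analysis of one family of methods cannot say whether another would do better.

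We remove all three in the classical model of learning random associations. We prove lower bounds for every algorithm with $M$ bits of memory, whatever its running time, and match them with explicit algorithms, constants included.

Section 2 discusses earlier work. Section 3 gives a counterpart of (1) that binds every learner. Section 4 states the optimality theorems, of which Theorem 2 is the main one, and Section 5 evaluates them numerically. All proofs are in the Appendix.

### 1.1 Preliminaries

There are $T$ tasks with datasets $D_1,\dots,D_T$, each containing $r$ examples $(x_i,y_i)$. We put $n=rT$ and write $\alpha$ for the *load* $n/d$ or its limit. Limits are taken as $d\to\infty$.

**Assumption 1 (Random associations).** The inputs are independent $N(0,I_d)$ vectors. The targets lie in a fixed finite set and are independent of each other and of the inputs. For each interval $I\subseteq[0,1]$ of positive length, the average law of the $y_i$ with $i/n\in I$ converges to a law $\pi_I$.

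The target law may drift. For example, classes may arrive one after another.

**Assumption 2 (Bounded memory).** The learner starts from a fixed state $S_0$ and computes $S_t=U_t(S_{t-1},D_t)\in\{0,1\}^M$. Its final parameters $\theta$ are a function of $S_T$. These maps are arbitrary measurable functions and may use a free random seed.

The state includes the weights and any buffer, mask or sketch. Memory and computation within a task are unlimited.

The *multi-task loss* $\mathcal L(\theta)$ is the average loss over all $n$ examples. It equals the average forgetting plus the average loss of each task just after it was learned. Forgetting alone can be made zero by never learning, so we study this sum. For a learner that fits each task on arrival, $\mathcal L$ is the average forgetting.

## 2 Related work

**Continual learning.** Orthogonal Gradient Descent (OGD; Farajtabar et al., 2020) and Gradient Projection Memory (Saha et al., 2021) enforce versions of (1). Bennani et al. (2020) prove that OGD with unlimited memory does not forget in the kernel regime. Min et al. (2023) sketch the stored directions, and Kim et al. (2026) quantise them. Evron et al. (2022) and Schliserman and Koren (2026) bound the forgetting of plain sequential training. Li et al. (2025) establish a memory trade-off among quadratic regularisers for two linear tasks, and leave replay and projection methods open. These results concern particular families of algorithms.

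**Memory lower bounds.** Knoblauch et al. (2020) and Chen et al. (2022) show that continual learning needs large memory in the worst case. Sharan et al. (2019) prove a memory–sample trade-off for regression. Closest to our setting, Dagan et al. (2019) show that streaming linear regression and separation need $\Omega(d^2)$ bits to reach some small constant error on specially constructed datasets. We determine the optimal error itself, at every load and for nonlinear networks. The preprint arXiv:2612.50215 appears to treat a related rate–distortion question. We have not seen its full text and cannot exclude overlap with Theorem 4.

**Online rules and probabilistic tools.** Kinouchi and Caticha (1992) optimise within a family of Hebbian rules, and Mori et al. (2025) apply optimal control to continual SGD. Our lower bound makes no assumption on the form of the rule. It combines the decomposition of Eldan (2020), in the form given by El Alaoui and Montanari (2022), with the transport inequality of Talagrand (1996) and the Gaussian behaviour of typical projections (Sudakov, 1978). Our quantiser uses successive refinement (Equitz and Cover, 1991).

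## 3 The memory perspective

We begin with the *linear model* $f_\theta(x)=\langle\theta,x\rangle/\sqrt d$, with square loss and uniform $\pm1$ targets. Here the quadratic approximation is exact. Let $J_t$ have rows $\phi_i=x_i/\sqrt d$ for $i$ in task $t$, and let $\mathbf y_t$ collect the targets. Up to a constant factor, the task Hessian is $H_t=J_t^\top J_t$. Put $H_{<t}=\sum_{o<t}H_o$ and $n_t=(t-1)r$.

A general learner need not have intermediate parameters. We therefore follow the best forecast of its final parameters, together with the Hessian as the learner remembers it:
$$m_t=\mathbb E[\theta\mid D_1,\dots,D_t],\qquad \xi_t=m_t-m_{t-1},\qquad \hat H_t=\mathbb E[H_{<t}\mid S_{t-1}].$$

**Theorem 1 (The remembered Hessian).** *In the linear model, every learner satisfies*
$$n\,\mathbb E\mathcal L(\theta)=\sum_t\mathbb E\|J_tm_t-\mathbf y_t\|^2+\sum_t\mathbb E\,\xi_t^\top\hat H_t\,\xi_t. \tag{2}$$
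*For $t\ge2$, the matrix $C_t=(d/n_t)\hat H_t$ satisfies*
$$\tfrac1d\,\mathbb E\operatorname{tr}C_t=1,\qquad \tfrac1d\,\mathbb E\ln\det C_t\ge-\frac{M\ln4}{n_td}. \tag{3}$$

Every method thus pays the quadratic form in (1), with the remembered Hessian in place of the true one. The true Hessian may have a large null space. By (3), the remembered one has none.

## 4 A unified view of bounded-memory methods

### 4.1 Nonlinear networks

Consider a network with first layer $W\in\mathbb R^{d\times k}$ and remaining parameters $a\in\mathbb R^p$, where $k$ and $p$ are fixed. Its loss on an example has the form $\ell(W^\top x,y,a)$.

**Assumption 3.** The function $\ell$ is continuous, takes values in $[0,1]$, and is $\Lambda$-Lipschitz in its first argument. The learner's output satisfies $(W^\top W,a)\in\mathcal K$ for a fixed nonempty compact set $\mathcal K$ of pairs $(Q,a)$ with $Q\succeq0$.

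Let $B^2$ be the maximum of $\operatorname{tr}Q$ over $\mathcal K$. We assume neither convexity nor proximity to the initialisation.

A *$K$-stage plan* consists of a vector $a$, matrices $0\preceq Q_0\preceq\dots\preceq Q_K$ with $(Q_K,a)\in\mathcal K$, and random triples $(h_j,y_j,c_j)$ such that
$$(h_j,y_j)\sim N(0,Q_{j-1})\otimes\pi_j,\qquad \frac\alpha K\,\mathbb E\,c_jc_j^\top\preceq Q_j-Q_{j-1}, \tag{4}$$
where $\pi_j=\pi_{[(j-1)/K,\,j/K]}$. With $g_j\sim N(0,Q_K-Q_j)$ independent of the triple, define
$$v_K=\inf_{\text{plans}}\ \frac1K\sum_{j=1}^K\mathbb E\,\ell(h_j+c_j+g_j,\;y_j,\;a). \tag{5}$$

Here $h_j$ is the pre-activation of an example on arrival, $c_j$ is the correction made for it, and $g_j$ is the interference from later learning. The same increments $Q_j-Q_{j-1}$ pay for the corrections and generate the interference. The problem does not involve $d$.

**Theorem 2 (Optimal continual learning with sublinear memory).** *Under Assumptions 1–3, let $n/d\to\alpha\in(0,\infty)$ and $T\to\infty$. Then $v=\lim_Kv_K$ exists and $|v-v_K|\le\Lambda B/\sqrt K$. Moreover:*

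*(a) Every learner with $M=o(nd)$ has $\liminf\mathbb E\mathcal L\ge v$.*

*(b) For every $\eta>0$, some learner with $M=O(d\log d)$ has $\limsup\mathbb E\mathcal L\le v+\eta$.*

The learner in (b) accumulates outer products $x_ic_i^\top/d$, where $c_i$ depends on the example only through its pre-activation and target. It keeps no examples and no Hessian. The optimal loss is therefore asymptotically the same throughout the range $d\log d\ll M\ll nd$. With $O(nd\log d)$ bits one can store the data and train jointly.

A norm bound can replace the bound on width. Call a network of fixed depth *normalised* if:

- its first-layer units are $\sigma(\langle w,x\rangle)$ with $\|w\|\le A$;
- each later unit is $\sigma(b+\sum_ua_uf_u)$, where the $f_u$ are units of the previous layer and $|b|+\sum_u|a_u|\le A$.

Here $A$ is fixed, and each layer has a fixed $1$-Lipschitz activation. The loss is a Lipschitz function of the scalar output with values in $[0,1]$.

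**Corollary 1 (Any width).** *Let $v^{(k)}$ be the value in Theorem 2 for normalised networks of width $k$. For normalised networks of unrestricted width, (a) and (b) hold with $v=\inf_kv^{(k)}$.*

Some restriction on the predictor is necessary, since a table of hashes memorises the data in $O(n\log n)$ bits.

A jointly trained perceptron classifies all examples correctly with high probability whenever $\alpha<2$ (Cover, 1965). None of this capacity survives.

**Corollary 2 (Zero continual capacity).** *Let the targets be uniform $\pm1$ and let $T\to\infty$. For every $\alpha>0$ there is $e(\alpha)>0$ such that any perceptron learned with $o(d^2)$ bits misclassifies an expected fraction at least $e(\alpha)-o(1)$ of the examples.*

### 4.2 Least squares and regularisation

For the linear model we obtain a closed form for every number of tasks, with no norm constraint.

**Theorem 3 (Optimal least-squares loss).** *Let $n/d\to\alpha\in(0,\infty)$ and $d\log d\ll M\ll d^2$. The infimum of $\mathbb E\mathcal L$ over $M$-bit learners converges to $(z_1-1)/\alpha$. For fixed $T\ge2$, the number $z_1$ is given by*
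$$z_{T+1}=1+\alpha,\qquad z_t=\tfrac12\Big(z_{t+1}+\sqrt{z_{t+1}^2-4\alpha/T}\Big).$$
*For $T\to\infty$, it is $z_1=\sqrt{1+\alpha^2}$.*

A regularisation method approaches this optimum. It fits each task with an isotropic quadratic penalty, centred at a slightly inflated copy of the previous weights.

### 4.3 Orthogonal Gradient Descent

Now let $M=Rnd$, so that the learner has $R$ bits per input coordinate.

*Quantised OGD* stores each past gradient $\phi_i$ in a layered code, in which every prefix gives a coarser description. After each task it divides its memory equally among all gradients seen, discarding layers as needed. It fits the next task by moving orthogonally to the decoded gradients. Define
$$F_T(R)=\frac1{T^2}\sum_{j=1}^{T-1}j\,4^{-RT/j}\ \xrightarrow[T\to\infty]{}\ \int_0^1u\,4^{-R/u}\,du .$$

**Theorem 4 (Memory–forgetting law).** *Consider the linear model with $T\ge2$ and $M=Rnd$.*

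*(a) For all $n$, $d$ and $\delta\ge0$, every learner with $\mathbb E\|\theta\|^2\le(1+\delta)n$ satisfies*
$$\mathbb E\mathcal L\ge\alpha\big(F_T(R)-2\alpha^{1/3}-2\sqrt\delta\big).$$

*(b) Fix $R>0$, and let $\alpha\to0$ and $n/\log d\to\infty$. Quantised OGD has $\mathbb E\|\theta\|^2\le(1+o(1))n$ and $\mathbb E\mathcal L\le\alpha(F_T(R)+o(1))$.*

The minimum-norm interpolator has $\|\theta\|^2=(1+o(1))n$ in this regime. So parameter isolation is optimal among all learners that move no further than joint training must. The displacement condition cannot be dropped: running the same method on $d/\rho$ coordinates gives loss $\rho\alpha F_T(\rho R)+o(\alpha)$, which is smaller for large $\rho$.

## 5 Numerical results

The tables evaluate our formulas and involve no simulation. The first gives the optimal least-squares loss with sublinear memory, on a scale where predicting zero has loss $1$.

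| Load $\alpha$ | Joint training | $T=2$ | $T=5$ | $T\to\infty$ |
|---|---|---|---|---|
| $0.5$ | $0$ | $0.154$ | $0.208$ | $0.236$ |
| $1$ | $0$ | $0.332$ | $0.387$ | $0.414$ |
| $2$ | $0.5$ | $0.577$ | $0.604$ | $0.618$ |

A single task boundary already causes most of the damage.

The second table gives forgetting as a fraction of its memoryless value $\alpha/2$, for $T\to\infty$ and $\alpha\to0$. It compares Theorem 4 with the common practice of protecting a few directions at high precision. With 16-bit coordinates, that practice leaves a fraction at least $(1-R/16)^2$ (Appendix A.7).

| Bits per coordinate $R$ | $0.5$ | $1$ | $2$ | $4$ |
|---|---|---|---|---|
| Low-rank OGD, at least | $0.938$ | $0.878$ | $0.765$ | $0.562$ |
| Quantised OGD | $0.335$ | $0.131$ | $0.023$ | $0.001$ |

For isotropic gradients, protecting every direction coarsely is far better than protecting a few precisely.

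## 6 Conclusion

For random associations, the conflict between stability and plasticity has an exact solution that applies to all algorithms. Below the size of the dataset, extra memory has no asymptotic value, even for nonlinear networks. At that size, in the regime of Theorem 4, forgetting falls exponentially with memory and parameter isolation is optimal.

Our inputs are Gaussian and our targets are independent of them, so the results concern retention and say nothing about transfer from a shared teacher. The exact trade-off when both $\alpha$ and $R$ are of order one remains open.

## References

- Barron, Klusowski (2018). Approximation and estimation for high-dimensional deep learning networks. arXiv.
- Bennani, Doan, Sugiyama (2020). Generalisation guarantees for continual learning with orthogonal gradient descent. arXiv:2006.11942.
- Chen, Papadimitriou, Peng (2022). Memory bounds for continual learning. FOCS.
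- Cover (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. IEEE Trans. Electron. Comput.
- Dagan, Kur, Shamir (2019). Space lower bounds for linear prediction in the streaming model. COLT.
- El Alaoui, Montanari (2022). An information-theoretic view of stochastic localization. IEEE Trans. Inf. Theory; arXiv:2109.00709.
- Eldan (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. Probab. Theory Relat. Fields.
- Equitz, Cover (1991). Successive refinement of information. IEEE Trans. Inf. Theory.
- Evron, Moroshko, Ward, Srebro, Soudry (2022). How catastrophic can catastrophic forgetting be in linear regression? COLT.
- Farajtabar, Azizan, Mott, Li (2020). Orthogonal gradient descent for continual learning. AISTATS.
- *Information required to preserve past learning.* arXiv:2612.50215.
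- Kim et al. (2026). Quantized gradient projection for memory-efficient continual learning. ICLR.
- Kinouchi, Caticha (1992). Optimal generalization in perceptrons. J. Phys. A.
- Knoblauch, Husain, Diethe (2020). Optimal continual learning has perfect memory and is NP-hard. ICML.
- Lanzillotta, Singh, Grewe, Hofmann (2023). Towards guarantees for parameter isolation in continual learning. arXiv:2310.01165.
- Li, Wu, Braverman (2025). Memory-statistics tradeoff in continual learning with structural regularization. arXiv:2504.04039.
- Marsden, Sharan, Sidford, Valiant (2022). Efficient convex optimization requires superlinear memory. COLT.
- Min, Wright, Bernstein, Azizan (2023). SketchOGD: memory-efficient continual learning. arXiv:2305.16424.
- Mori, Sarao Mannelli, Mignacco (2025). Optimal protocols for continual learning via statistical physics and control theory. ICLR.
- Rogers (1963). Covering a sphere with spheres. Mathematika.
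- Saha, Garg, Roy (2021). Gradient projection memory for continual learning. ICLR.
- Schliserman, Koren (2026). Near-optimal last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2610.25469.
- Sharan, Sidford, Valiant (2019). Memory-sample tradeoffs for linear regression with small error. STOC.
- Sudakov (1978). Typical distributions of linear functionals in finite-dimensional spaces of high dimension. Dokl. Akad. Nauk SSSR.
- Talagrand (1996). Transportation cost for Gaussian and other product measures. Geom. Funct. Anal.

# Appendix

## A Proofs and further discussion

### A.1 Notation and tools

Unmarked matrix norms are operator norms, and information is measured in nats. Constants $C$ do not depend on $d$, $n$ or $T$. In lower bounds we condition on the seed, so the learner is deterministic and its output takes finitely many values. We use the following standard facts.

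**(F1)** An $N\times d$ standard Gaussian matrix $X$ satisfies $\sqrt N-\sqrt d-s\le\|Xu\|\le\sqrt N+\sqrt d+s$ for all unit $u$, with probability at least $1-2e^{-s^2/2}$.

**(F2)** For a standard Gaussian vector $G$, $\operatorname{Var}f(G)\le\mathbb E\|\nabla f(G)\|^2$.

**(F3)** (Talagrand, 1996.) A random vector $X$ can be coupled with $G$ so that $\mathbb E\|X-G\|^2\le2\,\mathrm{KL}(X\,\|\,G)$.

**(F4)** (El Alaoui and Montanari, 2022, eq. 2.25.) Let $U$ be bounded and independent of $G$, and let $\mathcal C_s$ be its conditional covariance given $\sqrt s\,U+G$. Then $\frac{d}{ds}\mathbb E\operatorname{tr}\mathcal C_s=-\mathbb E\|\mathcal C_s\|_F^2$.

**(F5)** For probability measures $P,P'$ and an event $E$, $P(E)\le(\mathrm{KL}(P\|P')+\ln2)/\ln(1/P'(E))$.

**(F6)** (Rogers, 1963.) For $d\ge9$ and $1<\rho\le2$, the unit ball of $\mathbb R^d$ is covered by at most $Cd^{5/2}\rho^d$ balls of radius $1/\rho$.

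Let $d_{BL}(\rho,\rho')$ be the supremum of $|\rho f-\rho'f|$ over $1$-Lipschitz $f$ with $|f|\le1$. We use it on $\mathbb R^k$ and on its product with the target set.

**(F7)** For each $\eta>0$ there is a finite family $\Psi$ of bounded Lipschitz functions such that $d_{BL}(\rho,\rho')\le\eta+\sum_{f\in\Psi}|\rho f-\rho'f|$ whenever $\rho'$ has second moment at most $B^2$.

To see (F7), take a Lipschitz cutoff $\chi$ of a large ball. Let $\Psi$ consist of $\chi$ and a finite uniform net of the functions $f\chi$, which exists by Arzelà–Ascoli.

### A.2 Theorem 1

Write $\theta=m_o+\sum_{t>o}\xi_t$. The vectors $J_om_o-\mathbf y_o,\ J_o\xi_{o+1},\dots,J_o\xi_T$ are orthogonal in $L^2$, because the $\xi_t$ are martingale differences. Summing over $o$ gives (2) with $H_{<t}$ in place of $\hat H_t$. This step holds for any bounded martingale.

Given $S_t$, the output is independent of $D_1,\dots,D_t$. Hence $m_t$ is a function of $S_t$, and $\xi_t$ is a function of $(S_{t-1},D_t)$. Given $S_{t-1}$, the dataset $D_t$ is independent of $H_{<t}$. We may therefore replace $H_{<t}$ by $\hat H_t$.

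The trace identity follows from $\mathbb E\|\phi_i\|^2=1$. For the determinant, let $h$ denote differential entropy. Subadditivity, the Gaussian maximum-entropy bound and concavity of $\ln\det$ give
$$h(\phi_1,\dots,\phi_{n_t}\mid S_{t-1})\le\frac{n_t}2\,\mathbb E\ln\det\frac{2\pi e\,\hat H_t}{n_t}.$$
The unconditional entropy is $\frac{n_td}2\ln\frac{2\pi e}d$, and conditioning on $S_{t-1}$ lowers it by at most $M\ln2$. This proves (3). ∎

### A.3 Theorem 2

Fix $K$ and group the tasks into $K$ consecutive blocks of $(1+o(1))n/K$ examples. In this proof, $X_j$ is the input matrix of block $j$, $S_j$ is the state after it, and $\mathcal F_j$ denotes the data up to its end. We write $\operatorname{avg}_j$ for the average over block $j$.

#### Lower bound

We show that $\liminf\mathbb E\mathcal L\ge v_K-\Lambda B/\sqrt K$. Pass to a subsequence that attains the lower limit.

**Step 1: reveal a little about the output.** Choose $\delta\to0$ such that $(M+d)/(\delta d^2)\to0$. Let $Z=(Z^0,Z^1)$, where $Z^0$ is the cell of $(W^\top W,a)$ in a grid of mesh $1/d$, and
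$$Z^1=\sqrt{\tau d}\,W+G .$$
Here $G$ is an independent standard Gaussian matrix and $\tau\in[0,\delta]$. The capacity bound for the Gaussian channel gives
$$I(\text{all data};Z)\le O(\log d)+\delta dB^2/2=o(d). \tag{6}$$

For $0\le j\le K$, define
$$m_j=\mathbb E[W\mid\mathcal F_j,Z],\qquad V_j=W-m_j,\qquad\Sigma_j=\mathbb E[V_jV_j^\top\mid\mathcal F_j,Z].$$
Let $\mathcal C_j$ be the conditional covariance of $W$, viewed as a vector in $\mathbb R^{dk}$. Applying (F4) conditionally on $(\mathcal F_j,Z^0)$ gives $\int_0^\delta\mathbb E\|\mathcal C_j\|_F^2\,d\tau\le B^2/d$. Since $\Sigma_j$ is the sum of the $k$ diagonal blocks of $\mathcal C_j$, we can fix $\tau$ so that
$$\sum_{j=0}^K\mathbb E\|\Sigma_j\|_F^2\le\frac{k(K+1)B^2}{\delta d}\to0. \tag{7}$$

The pair $(W,Z)$ is a function of $S_j$, the later data and $G$. Consequently, the conditional law $\nu_j$ of $W$ given $(\mathcal F_j,Z)$ depends only on $(S_j,Z)$.

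**Step 2: Gram matrices add.** Put $\xi_j=m_j-m_{j-1}$, $Q_j=m_j^\top m_j$ and $R_j=\mathbb E[V_j^\top V_j\mid\mathcal F_j,Z]$. Note that $m_K=W$. By (7),
$$\mathbb E\|m_j^\top V_j\|_F^2=\mathbb E\operatorname{tr}(m_j^\top\Sigma_jm_j)\to0 .$$
The matrix $m_{j-1}^\top\xi_j$ is a conditional expectation of $m_{j-1}^\top V_{j-1}$, so it too tends to zero in $L^2$. Also, $R_j=\mathbb E[Q_K\mid\mathcal F_j,Z]-Q_j$, and $Z^0$ determines $Q_K$ up to $O(1/d)$. Hence
$$\xi_j^\top\xi_j=Q_j-Q_{j-1}+o_P(1),\quad R_j=Q_K-Q_j+o(1),\quad V_j^\top V_j=R_j+o_P(1). \tag{8}$$

For an example $i$ in block $j$, decompose its final pre-activation as
$$W^\top x_i=h_i+c_i+g_i,\qquad h_i=m_{j-1}^\top x_i,\quad c_i=\xi_j^\top x_i,\quad g_i=V_j^\top x_i .$$

**Step 3: the arrival term is Gaussian.** Let $E$ be the event that the empirical law of $(h_i,y_i)$ in block $j$ is at $d_{BL}$-distance more than $2\eta$ from $N(0,Q_{j-1})\otimes\pi_j$. If the block were independent of $(\mathcal F_{j-1},Z)$, then (F7) and Hoeffding's inequality would give $E$ probability $e^{-\Omega(d)}$.

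The block is independent of $\mathcal F_{j-1}$. By the chain rule and (6), its mutual information with $(\mathcal F_{j-1},Z)$ is therefore $o(d)$. So (F5) gives $\mathbb P(E)\to0$ for every $\eta>0$.

**Step 4: corrections obey the budget.** Put $\tilde c_i=c_i/(1+\sqrt{\alpha/K})$. Within block $j$ we have $\sum_ic_ic_i^\top\preceq\|X_j\|^2\xi_j^\top\xi_j$. By (F1) and (8),
$$\frac\alpha K\operatorname{avg}_j\tilde c_i\tilde c_i^\top\preceq Q_j-Q_{j-1}+o_P(1)I. \tag{9}$$
Taking traces and summing over $j$ gives $\frac1n\sum_i\|\tilde c_i\|^2\le B^2/\alpha+o_P(1)$. Therefore
$$\frac1n\sum_i\|c_i-\tilde c_i\|\le\frac B{\sqrt K}+o_P(1). \tag{10}$$

**Step 5: interference is fresh Gaussian noise.** This is the only step that uses the bound on $M$. For fixed $x$, let $\rho_x$ be the law of $(W-m_j)^\top x$ under $\nu_j$, and put
$$\psi(x)=d_{BL}\big(\rho_x,N(0,R_j)\big).$$
The function $\psi$ is determined by $(S_j,Z)$. It is bounded by $2$ and satisfies
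$$|\psi(x)-\psi(x')|^2\le(x-x')^\top\Sigma_j(x-x').$$
We claim that
$$\mathbb E\operatorname{avg}_j\psi(x_i)\to0. \tag{11}$$

First let $x'$ be standard Gaussian and independent of $(S_j,Z)$, and let $f$ be bounded and Lipschitz. Given $(S_j,Z)$, the variance of $\rho_{x'}f$ is at most $\operatorname{Lip}(f)^2\|\Sigma_j\|$, by (F2). Its mean is the $\nu_j$-average of the integral of $f$ against $N(0,V_j^\top V_j)$. Thus (7), (8) and (F7) give $\mathbb E\psi(x')\to0$.

We now transfer this to the actual inputs. By (6), $I(X_j;S_j,Z)\le M+o(d)$. Apply (F3) conditionally on $(S_j,Z)$. This yields a standard Gaussian matrix $X'$, independent of $(S_j,Z)$, such that $Y=X_j-X'$ satisfies $\mathbb E\|Y\|_F^2=O(M+d)$. By (F1), $\|Y\|=O_P(\sqrt d)$. Hence, using (7),
$$\operatorname{avg}_j|\psi(x_i)-\psi(x_i')|^2\le\frac Cd\operatorname{tr}(\Sigma_jY^\top Y)\le\frac Cd\|\Sigma_j\|_F\|Y\|_F\|Y\|=O_P\Big(\sqrt{\tfrac{M+d}{\delta d^2}}\Big).$$
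This tends to zero, and $\psi$ is bounded, so (11) follows.

**Step 6: extract a plan.** Let $\hat a$ be the $a$-component of a fixed point of $\mathcal K$ in the cell $Z^0$. Replacing $a$ by $\hat a$ changes $\mathbb E\mathcal L$ by $o(1)$. Indeed, $\ell$ is bounded and uniformly continuous on compact sets, and $\frac1n\sum_i\|W^\top x_i\|^2=O_P(1)$.

Given $(\mathcal F_j,Z)$, the quantities $h_i,c_i,y_i,\hat a$ are fixed for $i$ in block $j$, and $g_i$ has law $\rho_{x_i}$. So (11) and then (10) give
$$\mathbb E\mathcal L\ge\mathbb E\Big[\frac1K\sum_j\operatorname{avg}_j\,\mathbb E_{g\sim N(0,R_j)}\,\ell(h_i+\tilde c_i+g,y_i,\hat a)\Big]-\frac{\Lambda B}{\sqrt K}-o(1).$$

Consider the random tuple formed by $\hat a$, the matrices $Q_j,R_j$, and the $K$ empirical laws of $(h_i,y_i,\tilde c_i)$. It is tight by Step 3 and (9), so it converges in distribution along a subsequence. By Step 3, (8), (9) and Fatou's lemma, the limit is almost surely a plan with $R_j=Q_K-Q_j$. The expression in brackets is a bounded continuous function of the tuple, so its expectation has limit at least $v_K$. This proves the lower bound.

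#### Upper bound

Take a plan with cost less than $v_K+\eta$. Write $c_j=\gamma_j(h_j,y_j,\omega)$, with $\omega$ independent and uniform on $[0,1]$.

We may assume that $\gamma_j$ is bounded and Lipschitz. To arrange this, shrink it slightly and then approximate it in $L^2$ by such a function with values in the range of $Q_j-Q_{j-1}$. This preserves (4) and the bound on the cost. Put
$$E_j=Q_j-Q_{j-1}-\tfrac\alpha K\,\mathbb E\,c_jc_j^\top\succeq0 .$$

Start from any $W_0$ with $W_0^\top W_0=Q_0$. In block $j$, compute $h_i=W_{j-1}^\top x_i$ and $c_i=\gamma_j(h_i,y_i,\omega_i)$, and set
$$W_j=W_{j-1}+\xi_j,\qquad\xi_j=\Pi_j\Big(\frac1d\sum_ix_ic_i^\top+\frac1{\sqrt d}\,G_jE_j^{1/2}\Big).$$
Here $G_j$ is a fresh $d\times k$ standard Gaussian matrix, and $\Pi_j$ projects onto the orthogonal complement of the columns of $W_{j-1}$.

Condition on the past and on all $(h_i,y_i,\omega_i)$ in block $j$. The vectors $\Pi_jx_i$ remain independent $N(0,\Pi_j)$. So $\xi_j$ has the law of $\Pi_jG\,\Omega_j^{1/2}/\sqrt d$, where $\Omega_j=\frac1d\sum_ic_ic_i^\top+E_j$. Induction and the law of large numbers give $\Omega_j\to Q_j-Q_{j-1}$ and $W_j^\top W_j\to Q_j$ in probability.

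Now pick $i$ uniformly in block $j$. The triple $(h_i,y_i,c_i)$ converges in law to that of the plan. The increments act on $x_i$ as follows.

- **Later blocks.** For $l>j$, the vector $\xi_l^\top x_i$ is conditionally $N(0,\Omega_l\|\Pi_lx_i\|^2/d)$. Since $\sum_i\|(I-\Pi_l)x_i\|^2\le k\|X_j\|^2$, we have $\|\Pi_lx_i\|^2/d\to1$ in probability. Successive conditioning shows that these terms sum to an asymptotically independent $N(0,Q_K-Q_j)$ vector.
- **The example's own block.** We have $\xi_j^\top x_i=c_i\|\Pi_jx_i\|^2/d+e_i$. Given also $x_i$, the vector $e_i$ is centred Gaussian with covariance at most $\Omega_j\|x_i\|^2/d$. Averaged over $j$, this gives $\mathbb E\|e_i\|\le B/\sqrt K+o(1)$.

Finally, write $W_K=U(W_K^\top W_K)^{1/2}$ with $U^\top U=I$, and output $(UQ_K^{1/2},a)$. This output is admissible. By (F1), the adjustment changes the pre-activations by $o_P(1)$ in mean square. Therefore
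$$\limsup\mathbb E\mathcal L\le v_K+\eta+\Lambda B/\sqrt K .$$

The learner stores only $W_{j-1}$ and the running sum. Clip their entries to $[-d,d]$ and round them to multiples of $d^{-5}$. This takes $O(d\log d)$ bits and perturbs each $\xi_j$ by $o_P(1)$ in Frobenius norm. The analysis applies with $W_{j-1}$ equal to the stored matrix, so the bound is unchanged.

The two bounds together give $v_{K'}-\Lambda B/\sqrt{K'}\le v_K+\Lambda B/\sqrt K$ for all $K,K'$. Hence $v_K$ converges at the stated rate. Letting $K\to\infty$ proves (a) and (b). ∎

### A.4 Corollary 1

Part (b) is immediate. For (a) we use Maurey's sampling argument, as applied to deep networks by Barron and Klusowski (2018).

Starting at the output, replace each sum $\sum_ua_uf_u$ by
$$\frac{\|a\|_1}s\sum_{l=1}^s\operatorname{sign}(a_{u_l})\tilde f_{u_l}.$$
The indices $u_l$ are drawn independently with probabilities $|a_u|/\|a\|_1$, and each $\tilde f_{u_l}$ is constructed recursively. First-layer units are left unchanged. The result is a normalised network whose width $k$ depends only on $s$ and the depth. The construction uses no data, so it defines another $M$-bit learner.

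By (F1), with probability $1-o(1)$ all units of all normalised networks have empirical $L^2$ norm at most $C$. On this event, let $\varepsilon_l$ be the largest root-mean-square sampling error of a unit in layer $l$, measured in that norm. Then $\varepsilon_1=0$ and $\varepsilon_{l+1}\le A\varepsilon_l+AC/\sqrt s$. Theorem 2 gives $\liminf\mathbb E\mathcal L\ge v^{(k)}-O(s^{-1/2})$. Let $s\to\infty$. ∎

### A.5 Corollary 2

Normalise the weight vector, so that $k=1$ and $Q_K=1$. The loss $\ell(h,y)=\min\{1,(-yh)_+\}$ is at most the classification error. It suffices to bound $v_K$ from below uniformly over even $K$. Let $\eta=\min\{1/2,\alpha/1000\}$, and let $\Phi$ be the standard normal distribution function.

Suppose first that $1-Q_{K/2}\ge\eta$. For uniform $j\le K/2$, (4) gives $\mathbb E(h_j+c_j)^2\le2+4/\alpha$. Thus $|h_j+c_j|\le D:=\sqrt{4+8/\alpha}$ with probability at least $1/2$. Since $g_j$ has variance at least $\eta$, the cost is at least $\frac14\Phi(-(D+1)/\sqrt\eta)$.

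Otherwise, for uniform $j>K/2$, (4) gives $\mathbb E|c_j|\le\sqrt{2\eta/\alpha}<0.045$. For each such $j$, the variable $h_j+g_j$ is centred Gaussian, independent of $y_j$, with variance at least $1/2$. The cost is then at least $\frac12(\Phi(-\sqrt2)-0.045)>0.01$. ∎

### A.6 Theorem 3

We first fix $\mu>0$ and minimise the expectation of $\mathcal J(\theta)=n\mathcal L(\theta)+\mu\|\theta\|^2$. Constants in Steps 1–4 may depend on $\mu$. Put
$$\gamma=r/d,\qquad w_t=\mu+(t-1)\gamma,\qquad\hat W_t=\mu I+\hat H_t .$$
By Theorem 1 and orthogonality of the increments,
$$\mathbb E\mathcal J=\mu\|m_0\|^2+\sum_t\mathbb E\big[\|J_tm_t-\mathbf y_t\|^2+\xi_t^\top\hat W_t\xi_t\big]. \tag{12}$$

**Step 1: the candidate.** Starting from $\kappa_{T+1}=\mu+T\gamma$, define backwards
$$\lambda_t=\kappa_{t+1}-\gamma,\qquad R_t=(\lambda_tI+H_t)^{-1},\qquad\mathbb ER_t=\kappa_t^{-1}I .$$
The last definition is valid by rotation invariance. Jensen's inequality and induction give
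$$\lambda_t\le\kappa_t\le\lambda_t+\gamma,\qquad\lambda_t=w_t+\sum_{s>t}(\kappa_s-\lambda_s)\ge\mu. \tag{13}$$
Set $\theta_0=0$ and
$$\theta_t=R_t(\kappa_t\theta_{t-1}+J_t^\top\mathbf y_t).$$
This vector minimises $\|J_t\theta-\mathbf y_t\|^2+\lambda_t\|\theta-(\kappa_t/\lambda_t)\theta_{t-1}\|^2$, and $(\theta_t)$ is a martingale. Let $\zeta_t$ be its increments and $\Gamma_t$ their conditional covariances.

Take the inner product of $(\lambda_tI+H_t)\theta_t=\kappa_t\theta_{t-1}+J_t^\top\mathbf y_t$ with $\theta_t$. This gives $\|\theta_t\|^2\le(1+\gamma/\mu)^2\|\theta_{t-1}\|^2+r/\mu$, so $\|\theta_t\|^2\le Cn$ always.

Next, $\mathbb E[R_tH_tR_t]\preceq\gamma\mu^{-2}I$. For a fixed vector $\theta$ and a unit vector $u$, the gradient of $u^\top R_t\theta$ with respect to $J_t$ is
$$-(J_tR_tu)(R_t\theta)^\top-(J_tR_t\theta)(R_tu)^\top .$$
By (F2), $\operatorname{Var}(u^\top R_t\theta)\le4\gamma\|\theta\|^2/(\mu^4d)$. Hence, treating $\theta_{t-1}$ as fixed,
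$$\Gamma_t=\kappa_t^2\operatorname{Cov}(R_t\theta_{t-1})+\mathbb E[R_tH_tR_t]\preceq C\gamma I. \tag{14}$$
Define
$$V=\sum_t\mathbb E\big[\|J_t\theta_t-\mathbf y_t\|^2+w_t\|\zeta_t\|^2\big].$$

**Step 2: no learner beats $V$.** We have $J_t^\top(J_t\theta_t-\mathbf y_t)=(\kappa_t-\lambda_t)\theta_{t-1}-\lambda_t\zeta_t$. For any bounded martingale $(u_t)$, (13) therefore yields
$$\sum_t\mathbb E\langle J_t\theta_t-\mathbf y_t,J_tu_t\rangle=-\sum_tw_t\,\mathbb E\langle\zeta_t,u_t-u_{t-1}\rangle. \tag{15}$$
Take $u_t=m_t-\theta_t$. Expand the residuals in (12), and drop the nonnegative terms $\|J_tu_t\|^2$ and $\mu\|m_0\|^2$. Minimising over each $\xi_t$ then gives
$$\mathbb E\mathcal J\ge V+\sum_t\mathbb E\big[\xi_t^\top\hat W_t\xi_t-2w_t\langle\zeta_t,\xi_t\rangle+w_t\|\zeta_t\|^2\big]\ge V-\sum_t\mathbb E\operatorname{tr}\big[(w_t^2\hat W_t^{-1}-w_tI)\Gamma_t\big].$$

The term $t=1$ vanishes. For $t\ge2$, write $\langle f(c)\rangle_t=\frac1d\mathbb E\operatorname{tr}f(C_t)$. An eigenvalue $c$ of $C_t$ corresponds to an eigenvalue of $w_t^2\hat W_t^{-1}-w_tI$ that is at most $C(n_t/d)(1-c)_+$. Since $(1-c)_+^2\le2(c-1-\ln c)$, (3) gives
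$$\langle(1-c)_+\rangle_t\le C\sqrt{M/(n_td)} .$$
Together with (14), this proves $\mathbb E\mathcal J\ge V-C\sqrt M=V-o(n)$.

**Step 3: the candidate attains $V$.** The first paragraph of A.2 gives
$$\mathbb E\mathcal J(\theta_T)-V=\sum_t\mathbb E\operatorname{tr}\big[(H_{<t}-(t-1)\gamma I)\Gamma_t\big].$$
The matrix $\Gamma_t$ commutes with every orthogonal map that fixes $\theta_{t-1}$. It is therefore a multiple of $I$ plus a matrix of rank at most one, both of norm at most $C\gamma$. Since $\mathbb E|\operatorname{tr}H_{<t}-n_t|$ and $\mathbb E\|H_{<t}\|$ are $O(1)$, the sum is $O(1)$.

Each update is $(1+\gamma/\mu)$-Lipschitz in $\theta_{t-1}$. Rounding to multiples of $d^{-5}$ therefore has negligible effect, and $O(d\log d)$ bits suffice.

**Step 4: the value of $V$.** Taking $u_t=\theta_t$ in (15) gives $V=\sum_t(r-\mathbb E\operatorname{tr}R_tH_t)$. By the Sherman–Morrison formula,
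$$\operatorname{tr}R_tH_t=\sum_i\frac{q_i}{1+q_i},\qquad q_i=\phi_i^\top(\lambda_tI+H_t-\phi_i\phi_i^\top)^{-1}\phi_i .$$
Given the other rows, $q_i$ has variance $O(1/d)$. Deleting a row changes $\operatorname{tr}R_t$ by at most $1/\mu$, and $\operatorname{Var}(\operatorname{tr}R_t)=O(1)$ by (F2). Hence $q_i-1/\kappa_t\to0$ in $L^2$, uniformly in $t$.

Put $z_t=1+\kappa_t$. Since also $\mathbb E\operatorname{tr}R_tH_t=d(1-\lambda_t/\kappa_t)$, we get
$$1-\lambda_t/\kappa_t=\gamma\,(1/z_t+o(1)),\qquad z_{t+1}-z_t=\gamma\,(1/z_t+o(1)). \tag{16}$$
Summing over $t$,
$$\frac Vn=1-\frac1T\sum_t\frac1{z_t}+o(1)=\frac{z_1-1-\mu}\alpha+o(1).$$

For fixed $T$, (16) shows that in the limit $z_t$ and $\gamma/z_t$ are the roots of $z^2-z_{t+1}z+\gamma$. It also shows that $\gamma/z_t\le1\le z_t$, so $z_t$ is the larger root. For $T\to\infty$, (16) gives $z_{t+1}^2-z_t^2=2\gamma(1+o(1))$, so $z_1^2\to(1+\alpha+\mu)^2-2\alpha$.

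In both cases $V/n$ has a limit $V_\mu$, which tends to the claimed value as $\mu\to0$. Since $n\mathcal L\le\mathcal J$, the upper bound of the theorem follows.

**Step 5: large outputs do not help.** Let $J$ stack all $n$ rows. We claim that there is $\varepsilon=\varepsilon(\alpha)>0$ such that every learner with $M=o(d^2)$ satisfies
$$\mathbb P\big(\theta\ne0,\ \|J\theta\|\le\varepsilon\|\theta\|\big)\to0. \tag{17}$$
Dagan et al. (2019) prove such a statement for $n=d-1$. For general $\alpha$ we use robustly independent vectors, in the spirit of Marsden et al. (2022).

Let $J'$ contain the first $\lfloor T/2\rfloor$ tasks and $J''$ the rest. They have at least $n/3$ and $n/2$ rows respectively. Put
$$k=\Big\lfloor\frac{\min(\alpha,1)\,d}{100}\Big\rfloor,\quad s=\frac{\sqrt\alpha}2,\quad b=2+\sqrt\alpha,\quad h=\frac s{2(s+b)},\quad\varepsilon=\frac{hs}2 .$$
Fix a subspace $E$ of dimension at most $k$. By (F1), with probability $1-o(1)$ we have $\|J''\|\le b$ and $\|J''u\|\ge s\|u\|$ on $E$. On this event, every unit vector $u$ with $\|J''u\|\le s/2$ is at distance at least $h$ from $E$.

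For a state $\sigma$ between the two groups, let $\nu_\sigma$ be the sub-probability law of $u=\theta/\|\theta\|$ on the event $\{\theta\neq0,\ \|J''u\|\le\varepsilon\}$. Uniformly in $\sigma$ and $E$, it gives mass $o(1)$ to the vectors at distance less than $h$ from $E$.

Let $\mathcal N=\{u:\|J'u\|\le\varepsilon\}$. Call a $k$-tuple *spread* if each vector is at distance at least $h$ from the span of its predecessors. Fix $p>0$. If $\nu_\sigma(\mathcal N)\ge p$, then for large $d$ the spread tuples in $\mathcal N^k$ have $\nu_\sigma^{\otimes k}$-measure at least $(p/2)^k$.

Now fix a spread tuple. Given the images of its predecessors, $J'u_l$ is Gaussian with covariance at least $h^2I/d$. By Anderson's inequality and a chi-squared tail bound, its norm is at most $\varepsilon$ with probability $e^{-\Omega(d)}$. So the tuple lies in $\mathcal N^k$ with probability $e^{-\Omega(dk)}$.

Fubini's theorem and Markov's inequality now give $\mathbb P(\nu_\sigma(\mathcal N)\ge p)\le e^{-\Omega(d^2)}$. A union bound over the $2^M$ states bounds the probability in (17) by $p+o(1)$. Since $p$ is arbitrary, (17) follows.

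Finally, replace $\theta$ by $0$ whenever $\|\theta\|>2\sqrt n/\varepsilon$. Outside the event in (17), such a $\theta$ has $\mathcal L(\theta)\ge1=\mathcal L(0)$. The replacement therefore raises $\mathbb E\mathcal L$ by at most $o(1)$. Applying Step 2 to the modified learner gives $\liminf\mathbb E\mathcal L\ge V_\mu-4\mu/\varepsilon^2$. Let $\mu\to0$. ∎

### A.7 Theorem 4

**Part (a).** Use (12) with $\mu=\nu\alpha$, where $\nu>0$ is chosen below. Put $e=\mathbf y_t-J_tm_{t-1}$. Minimising the $t$-th summand pointwise over $\xi_t$ gives $e^\top(I+J_t\hat W_t^{-1}J_t^\top)^{-1}e$. Averaging over $\mathbf y_t$ leaves at least the trace of this inverse. Jensen's inequality then gives
$$\mathbb E\mathcal J\ge\sum_t\frac r{1+\frac1d\mathbb E\operatorname{tr}\hat W_t^{-1}} .$$

Let $u_t=(t-1)/T$, so that $\hat H_t=\alpha u_tC_t$. Then $\frac1d\mathbb E\operatorname{tr}\hat W_t^{-1}=(1-s_t)/\mu$, where $s_1=0$ and
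$$\mu s_t=\alpha u_t\Big\langle\frac c{1+u_tc/\nu}\Big\rangle_t .$$
By Jensen's inequality and (3),
$$\Big\langle\frac c{1+u_tc/\nu}\Big\rangle_t\ge\exp\big(\langle\ln c\rangle_t-\langle\ln(1+c/\nu)\rangle_t\big)\ge\frac{4^{-R/u_t}}{1+1/\nu}\ge4^{-R/u_t}-\frac1\nu .$$
Since $\mu/(\mu+1-s_t)\ge\mu(1+s_t-\mu)$, we obtain
$$\mathbb E\mathcal J/n\ge\mu-\mu^2+\alpha\big(F_T(R)-1/\nu\big).$$
This holds for each seed, and hence on average over seeds. Subtracting $\mu\,\mathbb E\|\theta\|^2/n\le\mu(1+\delta)$ leaves
$$\mathbb E\mathcal L\ge\alpha\big(F_T(R)-1/\nu-\nu^2\alpha-\nu\delta\big).$$
Choose $1/\nu=\alpha^{1/3}+\sqrt\delta$.

**Part (b): the code.** Apply (F6) with $\rho=2^{1/\sqrt d}$. To encode a unit vector, record the centre of a ball that covers it, rescale the error by $\rho$, and repeat. Each layer costs $\sqrt d+O(\log d)$ bits. A prefix of $b$ bits thus has squared error at most $4^{-b/d}+o(1)$, uniformly in $b$.

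Encode each direction $\phi_s/\|\phi_s\|$ in this way. The weights take $O(d\log d)=o(M)$ bits, so after $j$ tasks each gradient receives $(1-o(1))RTd/j$ bits. Any orthogonal projector $\Pi$ that annihilates the decoded vectors therefore satisfies
$$\|\Pi\phi_s\|^2\le\big(4^{-RT/j}+o(1)\big)\|\phi_s\|^2. \tag{18}$$

**The update.** Start at $\theta=0$ and process the examples in order. For example $i$, let $\Pi_i$ project orthogonally to the decoded gradients of earlier tasks and to the exact gradients of earlier examples in the current task. Add to $\theta$ the vector
$$\Delta_i=(y_i-\langle\theta,\phi_i\rangle)\frac{\Pi_i\phi_i}{\|\Pi_i\phi_i\|^2}.$$
This fits each task exactly. To store $\theta$ after a task, set it to zero if $\|\theta\|>d^5$, and otherwise round its entries towards zero to multiples of $d^{-5}$. Neither operation increases the norm.

**Moments.** Condition on the past, and let $\Pi=\Pi_i$ have rank $p\ge d-n$. The length of $\Pi\phi_i$, its direction, and $(I-\Pi)\phi_i$ are independent. Also $\mathbb E\|\Pi\phi_i\|^{-2}=d/(p-2)$. The second and fourth moments of a uniform direction give $\mathbb E\Delta_i=-\Pi\theta/p$ and
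$$\mathbb E\Delta_i\Delta_i^\top=\frac{d+\|(I-\Pi)\theta\|^2}{p(p-2)}\,\Pi+\frac{\|\Pi\theta\|^2\Pi+2\Pi\theta\theta^\top\Pi}{p(p+2)}\preceq\frac{d+3\|\theta\|^2}{p(p-2)}\,\Pi. \tag{19}$$
Cauchy–Schwarz also gives $\mathbb E\|\Delta_i\|^4\le C(1+\|\theta\|^2/d)^2$. Since $\langle\theta,\mathbb E\Delta_i\rangle\le0$,
$$\mathbb E\|\theta+\Delta_i\|^2\le\|\theta\|^2+\frac{d+3\|\theta\|^2}{p-2},\qquad\mathbb E\|\theta+\Delta_i\|^4\le\Big(1+\frac Cd\Big)\|\theta\|^4+C\|\theta\|^2+C .$$
Hence $\mathbb E\|\theta\|^2\le(1+O(\alpha))n$ and $\mathbb E\|\theta\|^4\le Cn^2$ at all times.

**Forgetting.** The final residual of example $s$ is the sum of $\langle\phi_s,\Delta_i\rangle$ over the examples $i$ of later tasks, plus storage errors. We split the vector of residuals into three parts.

- The storage errors have $L^2$ norm $o(d^{-1/2})$, by Hölder's inequality and the fourth-moment bound.
- The conditional means of the $\Delta_i$ contribute $L^2$ norm at most $\frac n{d-n}\max(\mathbb E\|J\|^2\|\theta\|^2)^{1/2}\le C\alpha\sqrt n$, where the maximum is over time.
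- The centred increments are orthogonal in $L^2$. By (18), (19) and the moment bounds, their total second moment is at most
$$\frac{1+o(1)}d\sum_{j=1}^{T-1}r\cdot jr\,\big(4^{-RT/j}+o(1)\big)=n\alpha\big(F_T(R)+o(1)\big).$$

The first two parts are $o(\sqrt{n\alpha})$ in $L^2$, which proves (b). ∎

**Low-rank OGD.** Suppose the same update instead protects a subspace of dimension at most $k$ from earlier tasks, and let $T\to\infty$. The random target alone gives $\operatorname{Cov}(\Delta_i)\succeq\Pi_i/d$. For $i$ in task $t$, summing over the examples $s$ of earlier tasks gives
$$\mathbb E\sum_s\|\Pi_i\phi_s\|^2\ge n_t-(k+r)\,\mathbb E\|J\|^2=n_t-k-o(n).$$
The same decomposition then yields $\mathbb E\mathcal L\ge\frac\alpha2\big((1-k/n)_+^2-o(1)\big)$. Taking $k=Rn/16$ gives the comparison in Section 5.
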